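# A SHORT PROOF OF EXPONENTIAL CONSISTENCY FOR LINKAGE-BASED HIERARCHICAL CLUSTERING UNDER THE KOLMOGOROV-SMIRNOV DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the error bound of Wang, Liu and Chen for linkage-based clustering of data sequences under the Kolmogorov-Smirnov distance. The algorithm is handled by one invariant: a merge never moves a dissimilarity across the stopping threshold. The sampling error is handled by one binomial tail estimate, without the Dvoretzky-Kiefer-Wolfowitz inequality. The assumptions and the error exponent are those of the original theorem, while the prefactors $4M^5$ and $4M^4$, for $M$ sequences, drop to $2M$. The separate bound for single and complete linkage follows as a special case.

***Index Terms*—** Kolmogorov-Smirnov distance, agglomerative clustering, Lance-Williams update, exponential consistency.

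## 1. INTRODUCTION

Sequence clustering asks which of several observed data sequences come from similar distributions. In the setting considered here, neither the distributions nor the number of groups is known, and similarity is measured by the Kolmogorov-Smirnov (KS) distance.

Error bounds are available for both partitional and hierarchical methods. The k-medoids algorithm is analyzed in [1]. For hierarchical agglomerative clustering (HAC), Wang, Liu and Chen [2, Theorem 4.1] showed that the error probability decays exponentially for a family of algorithms defined by the Lance-Williams dissimilarity (LWD) update [3]. Their proof, given in outline, has three layers. Each cluster dissimilarity is first expanded as a weighted sum of pairwise distances. Tail bounds for the clusters at each iteration are then derived from lemmas in [1], which rest on the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality [4, 5]. Finally, the error event is split according to the iteration at which the first mistake occurs.

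Other work separates the algorithm from the randomness. Exact recovery of well-separated data by linkage methods is classical [6, 7], and Chen and Van Ness [7] characterize the space-conserving LWD updates. Combining such recovery with concentration of all pairwise distances is also established practice. It is used for time series in [8], for single linkage in the present model in [9], and for Markov chains under an edit distance in [10], which covers every linkage lying between single and complete linkage. With the KS distance, this route still needs a uniform concentration bound with the exact exponent, and [9] refers back to [1] for that step. Reeve's short proof of the DKW inequality [11] uses a reverse martingale, Doob's inequality and a saddle-point lemma.

The purpose of this paper is to prove the theorem of [2] without the three layers and without the DKW inequality. We adopt the separation used in [8–10] and reduce each half to an elementary step.

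- Proposition 1, a threshold form of the recovery property in [6, 7], records only which dissimilarities exceed the threshold. It needs no weights, no tail bounds for random clusters and no union bound over iterations.
- Proposition 2 is a union bound over $2n$ binomial tails, where $n$ is the sequence length. This costs a factor $n$, which the theorem does not allow. However, Hoeffding's estimate [12] of the binomial moment generating function is strict, and the slack absorbs that factor.

The reduction of KS deviations to binomial tails is also classical; see, e.g., [13]. The contribution here is the observation that these two steps suffice for the full theorem. No cited result is used in its proof.

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4.1 contains the whole proof, and Section 4.2 notes two consequences.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Preliminaries of KS Distance

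Write $F_p$ for the cumulative distribution function of a distribution $p$ on $\mathbb{R}$. For a sequence $\mathbf{x}=(\mathbf{x}[1],\ldots,\mathbf{x}[n])$, write $F_{\mathbf{x}}(a)$ for the fraction of its entries that are at most $a$. When each of $v,w$ is a distribution or a sequence, put

$$d_{KS}(v,w)=\sup_{a\in\mathbb{R}}|F_v(a)-F_w(a)|.$$

Being a supremum-norm distance, $d_{KS}$ obeys the triangle inequality.

### 2.2. Clustering Problem

The model is that of [2]. Sets of distributions $\mathcal{P}_1,\ldots,\mathcal{P}_K$ determine

$$d_L=\max_k\ \sup_{p,q\in\mathcal{P}_k}d_{KS}(p,q),\qquad d_H=\min_{k\ne k'}\ \inf_{p\in\mathcal{P}_k,\,q\in\mathcal{P}_{k'}}d_{KS}(p,q),$$

and $d_L<d_H$ is assumed. The data are $M$ sequences $\mathbf{y}_1,\ldots,\mathbf{y}_M$. Sequence $\mathbf{y}_i$ has $n$ independent and identically distributed (i.i.d.) entries drawn from a distribution $p_i$ in one of the $\mathcal{P}_k$. We call this $k$ the *label* of $\mathbf{y}_i$. The proof requires neither continuity of the $p_i$ nor independence between different sequences.

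An output is correct if it places two sequences together exactly when their labels agree. Let $P_e$ be the probability of an incorrect output. Exponential consistency is understood as $\liminf_{n\to\infty}-\frac1n\log P_e>0$.

### 2.3. Additional Notations

For a threshold $d_{th}\in(d_L,d_H)$, set

$$b_1=\frac{(d_H-d_{th})^2}{2},\qquad b_2=\frac{(d_{th}-d_L)^2}{2}.$$

A set of sequences is *pure* if all its members share one label, which is then called the label of the set.

## 3. HAC ALGORITHMS WITH LWD UPDATE

The algorithm starts from the $M$ singleton clusters, with dissimilarities $d(\{\mathbf{y}_i\},\{\mathbf{y}_{i'}\})=d_{KS}(\mathbf{y}_i,\mathbf{y}_{i'})$. As long as two distinct clusters have dissimilarity at most $d_{th}$, it merges a closest pair, breaking ties arbitrarily. It therefore stops after at most $M-1$ merges.

When $\mathcal{C}_1$ and $\mathcal{C}_2$ merge, the dissimilarity to each other cluster $\mathcal{C}$ becomes

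$$d(\mathcal{C}_1\cup\mathcal{C}_2,\mathcal{C})=\alpha_1d_1+\alpha_2d_2+\beta\,d(\mathcal{C}_1,\mathcal{C}_2)+\gamma|d_1-d_2|,\tag{1}$$

where $d_1=d(\mathcal{C}_1,\mathcal{C})$ and $d_2=d(\mathcal{C}_2,\mathcal{C})$. The remaining dissimilarities are unchanged. As in [2, Eq. (5)], the algorithm is called *linkage-based* if

$$\alpha_1,\alpha_2\ge0,\qquad \alpha_1+\alpha_2=1,\qquad |\gamma|\le\min\{\alpha_1,\alpha_2\},\qquad\beta=0.\tag{2}$$

The coefficients may vary from merge to merge. Single linkage (SLINK) and complete linkage (CLINK) have $\alpha_1=\alpha_2=\frac12$, with $\gamma=-\frac12$ and $\gamma=\frac12$ respectively. Weighted and unweighted average linkage have $\gamma=0$.

## 4. LINKAGE-BASED ALGORITHMS

### 4.1. General Case

**Proposition 1.** *Suppose that $d_{KS}(\mathbf{y}_i,\mathbf{y}_{i'})\le d_{th}$ holds exactly when $\mathbf{y}_i$ and $\mathbf{y}_{i'}$ have the same label. Then every linkage-based algorithm gives the correct output.*

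*Proof.* The following statement holds at the start:

> All clusters are pure, and two distinct clusters have dissimilarity at most $d_{th}$ exactly when their labels agree.

Suppose it holds before $\mathcal{C}_1$ and $\mathcal{C}_2$ merge. Since $d(\mathcal{C}_1,\mathcal{C}_2)\le d_{th}$, they share a label, so their union is pure. For any other cluster $\mathcal{C}$, the numbers $d_1,d_2$ are both at most $d_{th}$ if $\mathcal{C}$ has that label, and both exceed $d_{th}$ otherwise. By (2), the new dissimilarity (1) is the convex combination

$$(\alpha_1\pm\gamma)\,d_1+(\alpha_2\mp\gamma)\,d_2,$$

with the upper signs when $d_1\ge d_2$. It therefore lies on the same side of $d_{th}$, and the statement persists.

At termination all dissimilarities between distinct clusters exceed $d_{th}$. The clusters are thus pure and have distinct labels. □

It remains to show that each sequence is likely to be close to its own distribution.

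**Proposition 2.** *For each $\epsilon>0$ there is an $n_0$, depending only on $\epsilon$, such that a sequence $\mathbf{x}$ of $n\ge n_0$ i.i.d. samples from any distribution $p$ satisfies*

$$P\big(d_{KS}(\mathbf{x},p)\ge\epsilon\big)\le2e^{-2n\epsilon^2}.\tag{3}$$

*Proof.* Generate the samples as $\mathbf{x}[s]=\inf\{a:F_p(a)\ge u_s\}$, with $u_1,\ldots,u_n$ i.i.d. uniform on $(0,1)$. Then $\mathbf{x}[s]\le a$ exactly when $u_s\le F_p(a)$. Sort the $u_s$ as $u_{(1)}\le\cdots\le u_{(n)}$, and put $u_{(0)}=0$ and $u_{(n+1)}=1$. Whenever $F_{\mathbf{x}}(a)=j/n$, we have $u_{(j)}\le F_p(a)\le u_{(j+1)}$. Hence $d_{KS}(\mathbf{x},p)\ge\epsilon$ implies one of the $2n$ events

$$u_{(j)}\le\frac jn-\epsilon,\qquad u_{(j)}\ge\frac{j-1}{n}+\epsilon\qquad(1\le j\le n).$$

Replacing every $u_s$ by $1-u_s$ exchanges the two families, so it suffices to bound an event of the first.

Put $r=j/n-\epsilon$. The event is impossible if $r<0$. Otherwise it says that the Binomial$(n,r)$ count $N=\#\{s:u_s\le r\}$ is at least $nr+n\epsilon$. By Markov's inequality, its probability is at most

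$$e^{-4n\epsilon^2}\,E\big[e^{4\epsilon(N-nr)}\big]=e^{-n(4\epsilon^2-\psi_r(4\epsilon))},\qquad \psi_r(\lambda):=\log(1-r+re^\lambda)-r\lambda.$$

Here $\psi_r(0)=\psi_r'(0)=0$, and

$$\psi_r''(\lambda)=\frac{(1-r)\,re^\lambda}{(1-r+re^\lambda)^2}\le\frac14.$$

Equality requires $re^\lambda=1-r$, which holds for at most one $\lambda$. Integrating twice therefore gives the strict inequality $\psi_r(4\epsilon)<(4\epsilon)^2/8=2\epsilon^2$ for every $r\in[0,1]$. By continuity in $r$,

$$c:=4\epsilon^2-\max_{0\le r\le1}\psi_r(4\epsilon)>2\epsilon^2.$$

The union of the $2n$ events has probability at most $2ne^{-cn}$, which is at most $2e^{-2n\epsilon^2}$ for all large $n$. □

The two propositions give the main result. The outer inequality in (4) is [2, Theorem 4.1].

**Theorem 4.1.** *Let $d_L<d_{th}<d_H$. For all sufficiently large $n$, every linkage-based HAC algorithm under the KS distance satisfies*

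$$P_e\le2Me^{-n\min\{b_1,b_2\}}\le4M^5e^{-nb_1}+4M^4e^{-nb_2}.\tag{4}$$

*Proof.* Take $\epsilon=\frac12\min\{d_H-d_{th},\,d_{th}-d_L\}$, so that $2\epsilon^2=\min\{b_1,b_2\}$. Suppose that $d_{KS}(\mathbf{y}_i,p_i)<\epsilon$ for all $i$. The triangle inequality gives

$$d_{KS}(\mathbf{y}_i,\mathbf{y}_{i'})\ \begin{cases}<d_L+2\epsilon\le d_{th}&\text{if the labels agree,}\\[2pt] >d_H-2\epsilon\ge d_{th}&\text{if they differ.}\end{cases}$$

The output is then correct by Proposition 1. Hence, by Proposition 2, for $n\ge n_0$,

$$P_e\le\sum_{i=1}^M P\big(d_{KS}(\mathbf{y}_i,p_i)\ge\epsilon\big)\le2Me^{-2n\epsilon^2}.$$

The second inequality in (4) holds because $2M\le4M^4\le4M^5$. □

Every linkage-based algorithm is thus exponentially consistent, with exponent at least $\min\{b_1,b_2\}$. At the midpoint threshold this equals $(d_H-d_L)^2/8$. The required sequence length $n_0$ depends only on $\min\{b_1,b_2\}$.

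### 4.2. Error Bounds for SLINK, CLINK and Short Sequences

For SLINK and CLINK, [2, Theorem 4.2] obtains the sharper bound

$$P_e\le4M^3e^{-nb_1}+4M^2e^{-nb_2}$$

for large $n$ from the special form of those two updates. Since $2M\le4M^2\le4M^3$, the first inequality in (4) gives this bound for every linkage-based algorithm, so no separate argument is needed.

Like the theorems of [2], Theorem 4.1 is stated for large $n$. This condition enters only through Proposition 2. Massart's form of the DKW inequality [5] states that (3) holds for every $n\ge1$ and $\epsilon>0$. If that deeper result is granted, as it is in [1, 2], then Proposition 2 can be skipped. The proof reduces to Proposition 1, the triangle inequality and a union bound over the $M$ sequences, and (4) holds for every $n\ge1$.
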